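# Almost-Linear-Time Algorithm for Large-and-Sparse KYP Inequalities with Any Number of Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Kalman–Yakubovich–Popov (KYP) inequality is the linear matrix inequality (LMI) behind LQR, H∞ analysis and passivity. Its matrix variable is dense even when the system is sparse, so scalable solvers impose a sparsity pattern on it or assume that it has low-rank structure. This paper removes both restrictions. Let $n$ count the states and inputs, and suppose that the aggregate pattern of the data has a Cholesky factor with at most $\omega$ nonzeros per column. For every fixed $\eta>0$, a randomized algorithm solves a single KYP inequality of margin $\epsilon$ in $O(\omega^3n^{1+\eta})$ real arithmetic operations, up to a power of $\log(n/\epsilon)$. The solution is returned as a fast matrix-vector product, and the number of inputs may be proportional to $n$. The same algorithm computes stabilizing solutions of Riccati equations with positive definite input weight, with polylogarithmic dependence on their conditioning. In contrast, two simultaneous Lyapunov inequalities with $\omega=O(1)$ require essentially quadratic time under the strong exponential time hypothesis.**

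## I. Introduction

We study the KYP feasibility problem

$$\text{find } P=P^T \text{ such that } \begin{bmatrix}A^TP+PA&PB\\B^TP&0\end{bmatrix}+M\prec0,\tag{1}$$

where $A$, $B$ and $M$ are large and sparse. Particular choices of $M$ give the Lyapunov, bounded-real and positive-real inequalities and the linear-quadratic regulator [2], [3]. In a network, every subsystem usually has its own actuators and disturbances, so $B$ has about as many columns as rows.

Zhang and Lavaei [1] proposed to solve large control LMIs at roughly the cost of a sparse Cholesky factorization. Their Newton-PCG method achieves that cost per inner iteration, but two obstacles remain. First, the whole LMI must be sparse, so $P$ is confined to a prescribed pattern, and this can make a feasible problem infeasible. Second, the iteration bound grows polynomially with the conditioning, which is poor for lightly damped systems. Dense Hamiltonian methods [4] have neither drawback, but take cubic time, or about the time of matrix multiplication with fast eigensolvers [5].

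### A. Contributions

This paper solves (1), with no restriction on $P$, within a factor $n^\eta\,\mathrm{polylog}(n/\epsilon)$ of the $O(\omega^3n)$ cost per iteration in [1] (Theorem 1). To our knowledge, no subquadratic algorithm with polylogarithmic dependence on the conditioning was known for $\Theta(n)$ inputs, even with banded data. There are three main points.

**Factor at all frequencies at once.** A subnetwork with $k$ variables has $O(k)$ poles. We show that its part of a frequency-dependent Cholesky factorization needs only about $k$ polynomial pieces. This gives a deterministic feasibility test, and reduces the construction of $P$ to inverting one dense covariance matrix.

**A separator sees only a few inputs.** Removing $r$ separator variables leaves a dense, ill-conditioned interface matrix that depends on every input channel. We prove that about $r$ random combinations of the channels preserve this matrix up to a constant factor (Theorem 7 and Proposition 8). The proof charges the channels to a log-determinant. The sketched matrix is Cauchy-like, so it can be factored quickly and used as a preconditioner.

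**Two inequalities are harder.** Finding a common Lyapunov function for two matrices with $\omega=O(1)$ is at least as hard as the orthogonal vectors problem (Theorem 10).

### B. Related work

**Sparse certificates.** Chordal methods [6], [7] and small-treewidth semidefinite solvers [8] apply once $P$ has been given a pattern. Entrywise decay justifies truncation for well-conditioned Lyapunov and LQR problems [9], [10], but the required radius grows polynomially with the conditioning.

**Hierarchical solvers.** The closest algorithms solve Lyapunov and Riccati equations in hierarchical low-rank formats [11]–[13]. Their cost depends on the off-diagonal ranks of the solution, which are bounded under spectral separation assumptions. With few inputs, a feedback is also a low-rank update, as exploited in [12]. We assume neither property. De Sa et al. [14] give fast exact algorithms for Sylvester equations with quasiseparable coefficients and a low-rank right-hand side.

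**Borrowed techniques.** We use nested dissection [15], displacement rank [17], hierarchical solvers for Cauchy-like matrices [18], [19], and recursive randomized preconditioning in the manner of Laplacian solvers [20]. Our piecewise polynomial representation is in the spirit of Moroz [16]. Step 2 in Appendix B is an elementary version, with a logarithmic loss, of the reproducing kernel thesis for contractions [21]. The lower bound adapts the product-of-automata idea used for intersection problems [25].

## II. Problem Description

We work with the form

$$\text{find } P=P^T \text{ such that } M+G^TPG-H^TPH\prec0,\tag{2}$$

where $M=M^T\in\mathbb R^{n\times n}$, the real matrices $G,H$ have $n$ columns and at most $n$ rows, and $\|M\|,\|G\|,\|H\|\le1$. The discrete-time KYP inequality has $G=[A\ \ B]$ and $H=[I\ \ 0]$. Problem (1) is obtained, with $2P$ in place of $P$, from

$$G=\tfrac12[\,I+A\ \ \ B\,],\qquad H=\tfrac12[\,I-A\ \ \ {-B}\,].\tag{3}$$

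We call (2) *$\epsilon$-feasible* if some $P$ with $\|P\|\le1/\epsilon$ makes its left side $\preceq-\epsilon I$. No stability or controllability is assumed, and no sign constraint is placed on $P$. In (1), positivity of $P$ is automatic if $A$ is Hurwitz and the leading block of $M$ is positive semidefinite, as in the bounded-real lemma.

The *aggregate pattern* joins $i$ and $j$ if $M_{ij}\ne0$, or if both lie in the support of one row of $|G|+|H|$, with absolute values taken entrywise. We are given an ordering in which the symbolic Cholesky factor of this pattern has at most $\omega$ nonzeros per column. The pattern does not involve $P$.

We count exact operations on real numbers, including square roots, sines and cosines. All truncation errors are accounted for, but rounding errors are not analyzed. A *linear circuit* is a sequence of additions and scalar multiplications computing a linear map. By the transposition principle [23], the transposed map has a circuit of the same size, up to the number of inputs and outputs.

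**Theorem 1.** *For every $\eta>0$ there are a constant $c$ and a randomized algorithm with the following property. Given (2), the ordering and $\epsilon\in(0,1/2)$, it performs $O(\omega^3n^{1+\eta}\log^c(n/\epsilon))$ operations and correctly reports one of two statements:*

1. *problem (2) is not $\epsilon$-feasible;*
2. *problem (2) is feasible.*

*The report is deterministic. In the second case, with probability at least $1-\epsilon$, the algorithm also returns a linear circuit of size $O(\omega^2n^{1+\eta}\log^c(n/\epsilon))$ for a real symmetric $P$ with*

$$M+G^TPG-H^TPH\preceq-(\epsilon/8)I.$$

**Corollary 2.** *Let $Q$ be symmetric, $R\succ0$, and $\|[A\ B]\|,\|Q\|,\|R\|\le1$. Suppose that*

$$A^TX+XA+Q-XBR^{-1}B^TX=0$$

*has a symmetric solution $X$ for which $A_c=A-BR^{-1}B^TX$ is Hurwitz. Let $\kappa\ge2$ be a given bound on $\|X\|$, $\|R^{-1}\|$ and $\sup_{\xi\in\mathbb R}\|(i\xi I-A_c)^{-1}\|$. Define $\omega$ from (3) and $M=-\operatorname{diag}(Q,R)$. Then a circuit for a matrix $\tilde X$ with $\|\tilde X-X\|\le\epsilon$ can be computed with the cost, size and success probability of Theorem 1, with $\log(n\kappa/\epsilon)$ in place of $\log(n/\epsilon)$.*

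**Conventions.** Constants may depend on $\eta$. Given a condition bound $\kappa\ge2$, we use a tolerance $\delta\le(n\kappa)^{-C}$, with $C$ a large constant, and put $\Lambda=\log(n\kappa/\delta)$. The notation $\tilde O$ hides powers of $\Lambda$. A quantity is *moderate* if its norm is at most $(n\kappa\Lambda)^{O(1)}$. It is *negligible* if its norm is at most a moderate multiple of a fixed positive power of $\delta$.

## III. Main Ideas

### A. From the LMI to a covariance matrix

We identify a square-summable sequence $(y_t)$ with the function $y(z)=\sum_t y_tz^t$, and write $\int$ for the mean over the unit circle. A *symbol* is a function $\Phi(z)=\Phi_{-1}z^{-1}+\Phi_0+\Phi_1z$ that is Hermitian on the circle. If it is positive definite there, define

$$\Gamma_t=\int z^{-t}\Phi^{-1},\qquad V=\Gamma_0^{-1},\qquad T_\pm=\Gamma_{\pm1}V.\tag{4}$$

These are the covariances and transition matrices of a stationary Gauss–Markov process. The following facts are standard.

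**Lemma 3.** *Suppose that $I/\kappa\preceq\Phi\preceq I$ on the circle. Then:*

- *(a) $I/\kappa\preceq V\preceq I$, and $a^*Va=\min\{\int y^*\Phi y: y_0=a\}$.*
- *(b) $\Gamma_{\pm t}=T_\pm^t\Gamma_0$ for $t\ge0$, and $T_\pm^*V=VT_\mp$.*
- *(c) The leading block of the inverse of $[\Phi_{t-t'}]_{t,t'\ge1}$ is $\Gamma_0-\Gamma_1V\Gamma_{-1}$.*
- *(d) $V-T_\pm^*VT_\pm\succeq V/\kappa$.*

*Proof:* The doubly infinite matrix $[\Phi_{t-t'}]$ lies between $I/\kappa$ and $I$, and has inverse $[\Gamma_{t-t'}]$. The Schur complement formula gives (a). It also shows that deleting the index $0$ leaves a matrix with inverse $[\Gamma_{t-t'}-\Gamma_tV\Gamma_{-t'}]$. By tridiagonality, this inverse does not couple positive and negative indices, which gives (b) and (c). Its diagonal blocks are $\succeq I$, so

$$V-T_\pm^*VT_\pm=V(\Gamma_0-\Gamma_{\mp1}V\Gamma_{\pm1})V\succeq V^2\succeq V/\kappa.\qquad∎$$

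Penalizing the dynamics turns (2) into a symbol supported on the aggregate pattern:

$$\Phi(z)=-M+\mu(H-zG)^*(H-zG).\tag{5}$$

**Lemma 4.** *If (2) is $\epsilon$-feasible and $\mu=2/\epsilon^3$, then $\Phi\succeq(\epsilon/2)I$. Conversely, if $\Phi\succ0$ on the circle for some $\mu>0$, then*

$$P=\mu^2H(\Gamma_0-\Gamma_1V\Gamma_{-1})H^T-\mu I\tag{6}$$

*satisfies $M+G^TPG-H^TPH\preceq0$.*

*Proof:* Let $P$ witness $\epsilon$-feasibility, let $|z|=1$, and put $e=(H-zG)y$. Then

$$y^*(H^TPH-G^TPG)y=\operatorname{Re}\,e^*P(H+zG)y.$$

Hence $-y^*My\ge\epsilon|y|^2-(2/\epsilon)|e||y|\ge(\epsilon/2)|y|^2-\mu|e|^2$.

For the converse, Lemma 3(c), after rescaling, shows that (6) satisfies

$$-v^TPv=\min_{y_1,y_2,\dots}\ \mu|Hy_1-v|^2+\sum_{t\ge1}\big(\mu|Hy_{t+1}-Gy_t|^2-y_t^TMy_t\big).\tag{7}$$

Take $v=Hy$ and $y_1=y$, and minimize over the other variables. This gives $-y^TH^TPHy\le-y^TMy-y^TG^TPGy$. ∎

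It therefore suffices to multiply quickly by $\Gamma_0$, $\Gamma_{\pm1}$ and $\Gamma_0^{-1}$. The inverse is the difficult one.

### B. Sparse Cholesky factorization at all frequencies

Put $D=\lceil3/\eta\rceil$, $b=\lceil n^{1/D}\rceil$ and $r=\min(n,b\omega)$. Every vertex set $\alpha$ has a separator $\sigma(\alpha)$ of at most $r$ vertices whose removal leaves components of size at most $|\alpha|/b$. To find it, traverse the elimination forest of $\alpha$ upward. Whenever more than $|\alpha|/b$ vertices have accumulated at a vertex $j$, add the support of Cholesky column $j$ to the separator and reset the count. This happens fewer than $b$ times.

Recursing on the components gives a tree of depth at most $D$. We stop when $|\alpha|\le r$, and then take $\sigma(\alpha)=\alpha$. Write $\beta<\alpha$ if $\beta$ is a proper descendant of $\alpha$.

At a node $\alpha$, partition the principal submatrix of $\Phi$ with the separator last, and define

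$$\Phi_\alpha=\begin{bmatrix}\Psi&C\\C^*&\Phi_{\sigma\sigma}\end{bmatrix},\quad u=\Psi^{-1}C,\quad S_\alpha=\Phi_{\sigma\sigma}-C^*u,\quad f_\alpha=\begin{bmatrix}-u\\I\end{bmatrix}.$$

The symbol $\Psi$ is block diagonal over the children of $\alpha$. Block elimination gives, with zero padding,

$$\Phi_\alpha^{-1}=(\Psi^{-1}\oplus0)+f_\alpha S_\alpha^{-1}f_\alpha^*=\sum_{\beta\le\alpha}f_\beta S_\beta^{-1}f_\beta^*.\tag{8}$$

A *response* at $\alpha$ is $\Psi(z)^{-1}$ times a trigonometric polynomial of degree at most one, with moderate coefficients and $\tilde O(r)$ columns. For example, $u$ is a response.

**Proposition 5.** *Let $\|\Phi\|\le1$ on the circle. A deterministic procedure with $\tilde O(nr^3)$ operations either aborts or certifies that $\Phi\succeq(n\kappa)^{-O(1)}I$. It does not abort if $\Phi\succeq I/\kappa$. When it does not abort, it provides the following at each node $\alpha$, with negligible errors.*

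- *(a) A quadrature rule with positive weights $w_j$ and $\tilde O(|\alpha|)$ points $z_j$, together with the values $S_\alpha(z_j)$. The numbers $1/|z_j-z_l|$, $j\ne l$, are moderate. The rule integrates any product of $O(1)$ factors, each equal to $\Psi^{-1}$, to $S_\alpha^{-1}$, or to a moderate trigonometric polynomial of degree $O(1)$.*
- *(b) For any response $\rho$ and any $\tilde O(|\alpha|)$ points $\zeta_j$ on the circle, linear circuits for $v\mapsto(\rho(\zeta_j)^*v)_j$ and its adjoint. They have size $\tilde O(|\alpha|r^2)$ and take $\tilde O(|\alpha|r^3)$ further operations to build.*

*Proof:* See Appendix A. ∎

From here through Section IV, assume that $I/\kappa\preceq\Phi\preceq I$. The same bounds then hold for every $\Phi_\alpha$, $\Psi$ and $S_\alpha$.

Using the rule at $\beta$, form the block row $\mathbf f_\beta=[\sqrt{w_j}f_\beta(z_j)]_j$ and the block diagonal matrices $\mathbf S_\beta=\operatorname{diag}S_\beta(z_j)$ and $\mathbf Z_\beta=\operatorname{diag}(z_jI)$. Let $\mathbf R_\beta\mathbf R_\beta^*=\mathbf S_\beta^{-1}$ be a Cholesky factorization. For $|t|,|t'|\le2$, equation (8) gives

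$$L_tL_{t'}^*=\int z^{t'-t}\Phi_\alpha^{-1}+\text{negligible},\qquad L_t=[\mathbf f_\beta\mathbf Z_\beta^{-t}\mathbf R_\beta]_{\beta\le\alpha}.\tag{9}$$

Thus these covariances, and their factors $L_t$, can be applied in $\tilde O(|\alpha|r^2)$ operations. Restricting to $\beta<\alpha$ does the same for $\Psi$.

### C. The interface matrix

Fix a node $\alpha$ that is not a leaf, and drop its subscript from $S$, $f$, $\mathbf S$ and $\mathbf f$. Through Section IV, the symbols $\Gamma_t,V,T_\pm,L_t$ refer to $\Psi$. In particular, the children of $\alpha$ supply multiplication by $V$.

We want to invert $\Sigma=\int\Phi_\alpha^{-1}$. Put $V_0=V\oplus I$. By (8), the matrix $\Sigma'=V_0^{-1}+\mathbf f\mathbf S^{-1}\mathbf f^*$ differs negligibly from $\Sigma+(0\oplus I)$, which lies between $\Sigma$ and $2\Sigma$. The Woodbury formula gives

$$\Sigma'^{-1}=V_0-V_0\mathbf fN^{-1}\mathbf f^*V_0,\qquad N=\mathbf S+\mathbf f^*V_0\mathbf f.\tag{10}$$

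We can multiply by the *interface matrix* $N$, but we need a preconditioner for it.

Split $u=u_-+u_0+u_+$ into its negative, constant and positive Fourier parts. Since $C$ has degree one, Lemma 3(b) gives $u_{\pm(t+1)}=T_\pm u_{\pm t}$ for $t\ge1$. Hence

$$u_\pm(z)=z^{\pm1}(I-z^{\pm1}T_\pm)^{-1}u_{\pm1}.\tag{11}$$

Write $\mathbf u_\pm=[\sqrt{w_j}u_\pm(z_j)]_j$. The next lemma bounds each part by the Gramian of a system with only $r$ inputs.

**Lemma 6.** *For each sign there is a matrix $0\preceq J\preceq\kappa I$ such that $J-T_\pm JT_\pm^*$ is positive semidefinite of rank at most $r$, and*

$$\mathbf u_\pm N^{-1}\mathbf u_\pm^*\preceq2J(I+VJ)^{-1}+\text{negligible}.$$

*Proof:* We treat the plus sign; reversing time gives the other. For a sequence $\lambda$ on the separator, put

$$\mathcal U\lambda=\int u\lambda,\qquad \mathcal E(\lambda)=\int\lambda^*S\lambda+(\mathcal U\lambda)^*V(\mathcal U\lambda).$$

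Completing the square and using Lemma 3(a) gives

$$\mathcal E(\lambda)=\min\Big\{\int\begin{bmatrix}x\\\lambda\end{bmatrix}^*\Phi_\alpha\begin{bmatrix}x\\\lambda\end{bmatrix}: x_0=0\Big\}\le\|\lambda\|^2.$$

If $\lambda_0=0$ as well, this minimization separates into past and future. Therefore, for every $\lambda$,

$$\mathcal E(\lambda_-)\le\mathcal E(\lambda_-+\lambda_+)\le2\big(\mathcal E(\lambda)+|\lambda_0|^2\big).\tag{12}$$

The Woodbury formula expresses $\mathbf u_+N^{-1}\mathbf u_+^*$ through the quadrature sums $\mathbf u_+\mathbf S^{-1}\mathbf u_+^*$, $\mathbf u_+\mathbf S^{-1}\mathbf f^*$ and $\mathbf f\mathbf S^{-1}\mathbf f^*$. Replacing the sums by integrals changes it negligibly, to a matrix $K'$. Since $\int u_+\lambda=\mathcal U\lambda_-$, inequality (12) gives

$$a^*K'a=\sup_\lambda\frac{|a^*\mathcal U\lambda_-|^2}{\mathcal E(\lambda)+|\lambda_0|^2}\le2\sup_{\lambda_-}\frac{|a^*\mathcal U\lambda_-|^2}{\mathcal E(\lambda_-)}.$$

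Let $\mathcal C$ be the restriction of $\mathcal U$ to the Hilbert space of sequences supported on $t\le-1$, with squared norm $\int\lambda^*S\lambda$. Put $J=\mathcal C\mathcal C^*$. The last supremum equals

$$a^*\mathcal C(I+\mathcal C^*V\mathcal C)^{-1}\mathcal C^*a=a^*J(I+VJ)^{-1}a.$$

Moreover, $J\preceq\int uS^{-1}u^*\preceq\kappa I$ by (8).

Multiplication by $z^{-1}$ is an isometry $\mathcal Z$ of this space, and its range has codimension at most $r$. By (11), $T_+\mathcal C=\mathcal C\mathcal Z$. Thus $J-T_+JT_+^*=\mathcal C(I-\mathcal Z\mathcal Z^*)\mathcal C^*$ has the stated properties. ∎

### D. Sketching the inputs

The matrix $V$ solves a Stein equation whose right side $V-T_\pm^*VT_\pm$ has full rank. A low-rank sketch of that right side generally gives a poor approximation of $V$; consider $T_\pm=0$. Our key estimate says that the sketch is nevertheless accurate in the directions identified by Lemma 6. We state it in coordinates where $V=I$.

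**Theorem 7.** *Let $T$ have order at most $n$, with $\|T\|^2\le1-1/\kappa$. Suppose that $0\preceq J\preceq\kappa I$, and that $J-TJT^*$ is positive semidefinite of rank at most $r$, where $1\le r\le n$. Put $K=J(I+J)^{-1}$, and let $EE^*=I-T^*T$. Let $\Xi$ have independent uniform $\pm1$ entries and $q=\lceil C_0r\Lambda^5\rceil$ columns, where $C_0$ is a suitable absolute constant. Define*

$$g=E\Xi/\sqrt q,\qquad\tilde V=\sum_{t\ge0}T^{*t}gg^*T^t.$$

*Then $\|K^{1/2}(\tilde V-I)K^{1/2}\|\le1/20$ with probability at least $1-\delta$.*

*Proof:* See Appendix B. ∎

## IV. Proposed Algorithm

---

**Algorithm 1** Inverting the covariance of a sparse symbol

**Input.** A symbol with $I/\kappa\preceq\Phi\preceq I$, its separator tree, and a tolerance $\delta$.

**Output.** A linear circuit approximating $(\int\Phi_\alpha^{-1})^{-1}$ at each node $\alpha$.

**Algorithm.** Run Proposition 5. At each leaf, compute the integral by quadrature and invert it. At the other nodes, from the bottom up, do:

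1. (Sketch) Use the children's circuits for $V$ to draw the matrices $g_\pm$.
2. (Factor) Build and factor an approximation $\hat N$ of the matrix $\tilde N$ in (13).
3. (Inner iteration) Form a circuit for $N^{-1}$ from $O(\Lambda)$ Richardson steps preconditioned by $\hat N$. Substitute it into (10).
4. (Outer iteration) Form a circuit for $\Sigma^{-1}$ from $O(\Lambda)$ Richardson steps preconditioned by $\Sigma'$.

---

We use Richardson iteration rather than conjugate gradients so that the result is a linear map.

### A. Drawing the sketch

Put $E_\pm=V(L_0-T_\mp L_{\pm1})$. By (9), up to negligible error,

$$E_\pm E_\pm^*=V(\Gamma_0-\Gamma_{\mp1}V\Gamma_{\pm1})V=V-T_\pm^*VT_\pm.$$

The computed $E_\pm$ is therefore negligibly close to an exact factor of the right side. This follows from the polar decomposition and the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$. In the analysis, $E_\pm$ denotes that exact factor.

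Draw fresh sign matrices $\Xi_\pm$ with $q$ columns, and define

$$g_\pm=E_\pm\Xi_\pm/\sqrt q,\qquad V_\pm=\sum_{t\ge0}T_\pm^{*t}g_\pm g_\pm^*T_\pm^t,$$

$$\tilde N=N+\mathbf u_+^*(V_+-V)\mathbf u_++\mathbf u_-^*(V_--V)\mathbf u_-.\tag{13}$$

Computing $g_\pm$ takes $\tilde O(r)$ multiplications by $V$, $L_t$ and $L_t^*$. The matrices $V_\pm$ are moderate by Lemma 3(d), and are never formed.

**Proposition 8.** *With probability at least $1-2\delta$, we have $\frac34N\preceq\tilde N\preceq\frac54N$.*

*Proof:* Fix a sign, and change coordinates so that $V=I$. Lemmas 3 and 6 give the hypotheses of Theorem 7; the bound $J\preceq\kappa I$ is preserved because the original $V$ is $\preceq I$. Put $\Delta=V_\pm-I$ and $K''=\mathbf u_\pm N^{-1}\mathbf u_\pm^*$. Then

$$\|N^{-1/2}\mathbf u_\pm^*\Delta\mathbf u_\pm N^{-1/2}\|=\|K''^{1/2}\Delta K''^{1/2}\|.$$

The right side is monotone in $K''$. By Lemma 6 it is at most $2\|K^{1/2}\Delta K^{1/2}\|$ plus a negligible term. By Theorem 7 it is therefore at most $1/8$, with probability at least $1-\delta$. Add the two signs. ∎

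### B. Finding the displacement structure

The $(j,l)$ block of $\tilde N-\mathbf S$ is $\sqrt{w_jw_l}\,k(z_j,z_l)$, where

$$\begin{aligned}k(z,\zeta)={}&u_+(z)^*V_+u_+(\zeta)+u_-(z)^*V_-u_-(\zeta)\\&+u_-(z)^*Vu_+(\zeta)+u_+(z)^*Vu_-(\zeta)\\&+u_0^*Vu(\zeta)+u(z)^*Vu_0-u_0^*Vu_0+I.\end{aligned}$$

The last line already separates $z$ from $\zeta$. For the other lines, use $T_\pm u_\pm(z)=z^{\mp1}u_\pm(z)-u_{\pm1}$. The identities $V_+-T_+^*V_+T_+=g_+g_+^*$ and $T_-^*V=VT_+$ then give

$$\begin{aligned}(1-z\bar\zeta)\,u_+(z)^*V_+u_+(\zeta)={}&u_+(z)^*g_+g_+^*u_+(\zeta)-z\,u_+(z)^*V_+u_1\\&-\bar\zeta\,u_1^*V_+u_+(\zeta)+u_1^*V_+u_1,\\(\bar z-\bar\zeta)\,u_-(z)^*Vu_+(\zeta)={}&u_{-1}^*Vu_+(\zeta)-u_-(z)^*Vu_1.\end{aligned}$$

The remaining two terms follow by reversing time and by taking adjoints. Each scalar factor on the left is $\pm(z-\zeta)$ times a monomial. Consequently,

$$(z-\zeta)k(z,\zeta)=k_1(z)k_2(\zeta),\tag{14}$$

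with explicit factors of inner dimension $O(q)$.

We now check that these factors can be evaluated. Comparing Fourier coefficients in $\Psi\Psi^{-1}=I$ and using Lemma 3(b) gives

$$(I-z^{\pm1}T_\pm)^{-1}y=\Psi(z)^{-1}\big(\Psi_0+\Psi_{\mp1}T_\pm+z^{\mp1}\Psi_{\mp1}\big)y.\tag{15}$$

Thus the left side is a response once $T_\pm y$ is known, and so are $u_\pm$. The coefficients $u_t=\sum_{|j|\le1}\Gamma_{t-j}C_j$, for $|t|\le1$, come from (9). Finally,

$$V_+u_1=V\int\big[(I-z^{-1}T_-)^{-1}\Gamma_0g_+\big]\big[g_+^*(I-zT_+)^{-1}u_1\big].$$

Proposition 5(b) evaluates the second bracket at the quadrature points, and its adjoint circuit sums the result against the first bracket. The matrix $V_-u_{-1}$ is computed in the same way.

Hence $k_1$ and $k_2$ can be evaluated at $\tilde O(|\alpha|)$ points, using $\tilde O(r)$ multiplications by $V$ and $\tilde O(|\alpha|r^3)$ other operations. Let $\delta'$ be a negligible bound on their errors. Equation (14) determines the off-diagonal blocks of $\tilde N$. For the diagonal blocks, use $k(z_j,z_je^{i\tau})$ with $\tau=\sqrt{\delta'}$. The derivative of $k$ is moderate, so this error is negligible too.

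### C. Factoring the preconditioner

This step is standard [18], [19]. Order the points around the circle and bisect their index set recursively. For two sibling sets, cover the first by $O(\Lambda)$ arcs, each of diameter at most half its distance from the second. On each arc, truncate the geometric series for $1/(z-\zeta)$ after $O(\Lambda)$ terms. By (14), the corresponding block of $\tilde N$ has an explicit approximation of rank $\tilde O(r)$, with negligible error.

Approximate the upper blocks in this way, mirror them, and take the Hermitian parts of the diagonal blocks. Call the result $\hat N$. Since $N\succeq I/\kappa$, Proposition 8 gives

$$\tfrac23N\preceq\hat N\preceq\tfrac43N.\tag{16}$$

At each bisection, the current principal submatrix has the form $N_d+U_1U_2^*$. Here $N_d$ has two diagonal blocks, and $U_1,U_2$ have $\tilde O(r)$ columns. Both this submatrix and $N_d$ are positive definite. Precompute $U_3=N_d^{-1}U_1$ and $(I+U_2^*U_3)^{-1}$, and use

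$$(N_d+U_1U_2^*)^{-1}=\big(I-U_3(I+U_2^*U_3)^{-1}U_2^*\big)N_d^{-1}.$$

A solve makes one recursive call on each half. Stop the bisection at blocks of order comparable to the rank bound. Since $\hat N$ has order $\tilde O(|\alpha|r)$, its factorization costs $\tilde O(|\alpha|r^3)$ and each solve costs $\tilde O(|\alpha|r^2)$.

## V. Complexity

**Theorem 9.** *Suppose that $I/\kappa\preceq\Phi\preceq I$. Algorithm 1 uses $\tilde O(nr^3)$ operations. With probability at least $1-2n\delta$, it returns a circuit of size $\tilde O(nr^2)$ for $(\int\Phi^{-1})^{-1}$, with negligible error.*

*Proof:* Suppose that the children of $\alpha$ have negligible errors. Then (16) holds with conditional probability at least $1-2\delta$. The exact inner iteration contracts by a factor $1/2$ in the $N$-norm. The exact outer iteration contracts by $1/2$, plus a negligible term, in the $\Sigma$-norm.

Both norms are equivalent to the Euclidean norm up to moderate factors. With the computed products, the iterations therefore still contract by $2/3$, and their fixed points move negligibly. After $O(\Lambda)$ steps, the error at $\alpha$ is negligible. The depth of the tree is constant, so this propagates to the root. There are at most $n$ non-leaf nodes, and a union bound gives the probability.

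Let $c_\alpha$ be the circuit size at $\alpha$. Steps 3 and 4 give

$$c_\alpha\le\Lambda^{O(1)}\Big(|\alpha|r^2+\sum_{\beta\text{ child of }\alpha}c_\beta\Big).$$

Constant depth yields $c_\alpha=\tilde O(|\alpha|r^2)$. The setup at $\alpha$ uses $\tilde O(r)$ multiplications by $V$ and $\tilde O(|\alpha|r^3)$ other operations. Summing over the tree gives $\tilde O(nr^3)$. ∎

*Proof of Theorem 1:* Form (5) with $\mu=2/\epsilon^3$ and with $M+(\epsilon/4)I$ in place of $M$. Divide it by $2+4\mu$, and run Proposition 5 with $\kappa=4(2+4\mu)/\epsilon$. By Lemma 4, an abort proves that (2) is not $\epsilon$-feasible.

Otherwise the symbol is certified positive definite, with a condition bound $\kappa'=(n/\epsilon)^{O(1)}$. By Lemma 4, the matrix (6) satisfies (2) with margin $\epsilon/4$. Run Algorithm 1 with $\kappa'$ and $\delta=(\epsilon/n)^{C'}$, for a large constant $C'$. Together with (9), and after undoing the scaling, this gives a circuit for (6) with error at most $\epsilon/16$.

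Take its real symmetric part, using the transposition principle. The margin decreases by at most $\epsilon/8$. Finally, $r^3=O(\omega^3n^\eta)$ and $r^2=O(\omega^2n^\eta)$. ∎

*Proof of Corollary 2:* Use (3) and $M=-\operatorname{diag}(Q,R)$. The Riccati equation says that

$$-M+2G^TXG-2H^TXH=F^TF,\qquad F=R^{-1/2}[\,B^TX\ \ R\,].$$

For a sequence in (7), read $Gy_0$ as $v$ and put $e_t=Hy_{t+1}-Gy_t$ for $t\ge0$. By telescoping, its objective equals

$$2v^TXv+\mu\|e\|^2+\|Fy\|^2+2\sum_{t\ge0}e_t^TX(Hy_{t+1}+Gy_t).\tag{17}$$

If $x$ is the state part of a vector $y$, then

$$2(H-zG)y=\big((1-z)I-(1+z)A_c\big)x-(1+z)BR^{-1/2}Fy.$$

On the circle, the matrix multiplying $x$ has an inverse of norm $\kappa^{O(1)}$. The input part of $y$ is $R^{-1/2}Fy-R^{-1}B^TXx$. Parseval's identity therefore gives $\|y\|\le\kappa^{O(1)}(\|Fy\|+\|e\|+|v|)$.

The last term of (17) is thus at least $-a\|e\|(\|Fy\|+\|e\|+|v|)$, for some $1\le a=\kappa^{O(1)}$. For $\mu\ge4a^2$, it follows that (17) is at least

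$$2v^TXv+\tfrac12\|Fy\|^2+\|e\|^2-(a^2/\mu)|v|^2.$$

Taking $v=0$ and using shift invariance shows that $\Phi\succeq\kappa^{-O(1)}I$. For general $v$, we obtain $-P\succeq2X-(a^2/\mu)I$.

Now consider the sequence with $Fy=0$, $x_1=2(I-A_c)^{-1}v$ and $x_{t+1}=(I-A_c)^{-1}(I+A_c)x_t$. It is square-summable and has $e=0$, so $-P\preceq2X$. Choose $\mu=4a^2/\epsilon$ and compute $-P/2$ as in the proof of Theorem 1. ∎

## VI. A Hard Example with Two Inequalities

Robust analysis often imposes several inequalities on the same $P$. The following result indicates that Theorem 1 does not extend to that setting.

The *orthogonal vectors* problem gives two lists of $m$ vectors in $\{0,1\}^d$, and asks whether some vector of the first list is orthogonal to some vector of the second. Under the strong exponential time hypothesis (SETH), it has no $m^{2-c}\,\mathrm{poly}(d)$ algorithm for any $c>0$ [24].

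**Theorem 10.** *An orthogonal vectors instance can be converted, in nearly linear time, into two Hurwitz matrices $A_1,A_2$ of order $n=O(md)$. Their entries are rationals of $O(\log n)$ bits, and their joint aggregate pattern has $\omega=O(1)$. The system*

$$A_1^TP+PA_1\prec0,\qquad A_2^TP+PA_2\prec0$$

*is infeasible if an orthogonal pair exists, and is $n^{-O(1)}$-feasible otherwise. Under SETH, no word-RAM algorithm distinguishes these cases in $O(n^{2-c})$ time, for any $c>0$.*

*Proof:* See Appendix C. ∎

## VII. Conclusions

When the data admit a Cholesky factor with short columns, a single KYP inequality can be solved in almost linear arithmetic time. This holds for any number of inputs, with polylogarithmic dependence on the margin. No structure is imposed on the solution. Low rank appears only in a randomized preconditioner for the interface between subnetworks.

The result is asymptotic: the power of the logarithm grows as $\eta$ decreases, and the algorithm has not been implemented. Removing the factor $n^\eta$ and analyzing rounding errors remain open.

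## References

[1] R. Y. Zhang and J. Lavaei, "Efficient algorithm for large-and-sparse LMI feasibility problems," in *Proc. IEEE Conf. Decision and Control*, 2018.

[2] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[3] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[4] A. J. Laub, "A Schur method for solving algebraic Riccati equations," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[5] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," arXiv:1912.08805.

[6] R. P. Mason and A. Papachristodoulou, "Chordal sparsity, decomposing SDPs and the Lyapunov equation," in *Proc. American Control Conf.*, 2014.

[7] Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, "Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization," arXiv:2107.02379.

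[8] Y. Gu and Z. Song, "A faster small treewidth SDP solver," arXiv:2211.06033.

[9] A. Haber and M. Verhaegen, "Sparse solution of the Lyapunov equation for large-scale interconnected systems," arXiv:1408.3898.

[10] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

[11] L. Grasedyck, W. Hackbusch, and B. N. Khoromskij, "Solution of large scale algebraic matrix Riccati equations by use of hierarchical matrices," *Computing*, vol. 70, 2003.

[12] D. Kressner, S. Massei, and L. Robol, "Low-rank updates and a divide-and-conquer method for linear matrix equations," arXiv:1712.04349.

[13] D. Kressner, P. Kürschner, and S. Massei, "Low-rank updates and divide-and-conquer methods for quadratic matrix equations," *Numer. Algorithms*, vol. 84, 2020.

[14] C. De Sa, A. Gu, R. Puttagunta, C. Ré, and A. Rudra, "A two-pronged progress in structured dense matrix vector multiplication," arXiv:1611.01569.

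[15] A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[16] G. Moroz, "New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems," in *Proc. FOCS*, 2021.

[17] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, 1979.

[18] P.-G. Martinsson, V. Rokhlin, and M. Tygert, "A fast algorithm for the inversion of general Toeplitz matrices," *Comput. Math. Appl.*, vol. 50, 2005.

[19] S. Ambikasaran and E. Darve, "An O(N log N) fast direct solver for partial hierarchically semi-separable matrices," *J. Sci. Comput.*, vol. 57, 2013.

[20] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

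[21] B. Jacob and J. R. Partington, "The Weiss conjecture on admissibility of observation operators for contraction semigroups," *Integral Equations Operator Theory*, vol. 40, 2001.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[23] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997, ch. 13.

[24] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoret. Comput. Sci.*, vol. 348, 2005.

[25] M. Wehar, "Hardness results for intersection non-emptiness," in *Proc. ICALP*, 2014.

## Appendix

### A. Proof of Proposition 5

Write $z=e^{i\theta}$, and continue adjoints analytically by $g^*(\theta)=g(\bar\theta)^*$. Consider dyadic subintervals of $[0,2\pi]$, with center $c$ and half-length $h\le1/16$. Such an interval is *good for $\beta$* if $\|\Phi_\beta^{-1}\|\le2\kappa$ on the complex disc $|\theta-c|\le8h$.

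**Lemma 11.** *If $I/\kappa\preceq\Phi\preceq I$, every interval with $h\le1/(64\kappa)$ is good. Only $O(|\beta|\log\kappa)$ dyadic intervals are not good for $\beta$.*

*Proof:* Moving $\theta$ off the real axis by $|y|\le1/(8\kappa)$ changes $\Phi$ by at most $2\sinh|y|\le1/(2\kappa)$. This proves the first claim.

The polynomial $\det(z\Phi_\beta(z))$ has at most $2|\beta|$ zeros $a$ in the unit disc. Let $\mathcal B=\prod_ab_a$, where $b_a(z)=(z-a)/(1-\bar az)$. The maximum principle gives $\|\Phi_\beta(z)^{-1}\|\le\kappa/|\mathcal B(z)|$ for $|z|\le1$. By reflection in the circle, the disc of a bad interval therefore contains a point with $|z|<1$ and

$$\frac34<1-|\mathcal B(z)|^2\le\sum_a(1-|b_a(z)|^2)=\sum_a\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}.$$

Fix $a$ and $h$. Each summand is at most one. If the center of the interval has circular distance at least $jh$ from $\arg a$, with $j\ge16$, then the summand is

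$$O\left(\frac{h(1-|a|)}{(1-|a|)^2+j^2h^2}\right).$$

These bounds sum to $O(1)$ over the intervals of one length. Hence each length has $O(|\beta|)$ bad intervals, and only $O(\log\kappa)$ lengths have any. ∎

*Proof of Proposition 5:* For $\beta\le\alpha$, put $\ell_{\alpha\beta}=\Phi_{\sigma(\alpha),\beta}f_\beta$, so that $S_\beta=\ell_{\beta\beta}$. For a vector $v$, put $\hat v_\beta=f_\beta^*v$. Equation (8) gives the block Cholesky recurrences

$$\ell_{\alpha\beta}=\Phi_{\sigma(\alpha),\sigma(\beta)}-\sum_{\gamma<\beta}\ell_{\alpha\gamma}S_\gamma^{-1}\ell_{\beta\gamma}^*,\qquad\hat v_\beta=v_{\sigma(\beta)}-\sum_{\gamma<\beta}\ell_{\beta\gamma}S_\gamma^{-1}\hat v_\gamma.\tag{18}$$

For a power series $g=\sum_k g_k(\theta-c)^k$, write $\|g\|_\rho=\sum_k\|g_k\|_F\rho^k$. This norm is submultiplicative. It does not increase under truncation, or under re-expansion on a disc contained in the original one. Fix a degree $d=\Theta(\Lambda)$ with $2^{-d}\le\delta$.

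*Invariant.* From the bottom up, we construct a dyadic partition $\mathcal P_\beta$ such that, on each of its intervals:

- $\Phi_\beta$ is positive definite for real $\theta$, and $\|\Phi_\beta^{-1}\|\le(n\kappa)^{O(1)}$ on the disc of radius $4h$;
- we hold degree-$d$ approximations of $S_\beta^{-1}$ and all $\ell_{\alpha\beta}$, with negligible error in $\|\cdot\|_{2h}$.

By Cauchy's estimates, the first property makes degree-$d$ truncation negligible in $\|\cdot\|_{2h}$. This applies to the stored functions, to $\hat v_\beta$ for unit $v$, and to their products in (18).

*Construction.* At a leaf, start from a fixed partition. At any other node, start from the common refinement of the children's partitions, and cut each interval into four. The radius-$4h$ disc of each resulting interval, and of each of its subintervals, then lies inside an approximation disc of every descendant. Thus (18) gives a polynomial $\tilde S$ with $\|\tilde S-S_\beta\|_{4h}$ negligible.

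Abort unless $\tilde S(c)\succ I/(2\kappa)$. Otherwise compute the degree-$d$ Taylor polynomial $Z$ of $\tilde S^{-1}$. Accept the interval if

$$\|Z\|_{4h}\le5\sqrt n\,\kappa,\qquad\|I-\tilde SZ\|_{4h}\le1/4,\tag{19}$$

and bisect it if not. Also abort if the number of rejections exceeds the bound in Lemma 11, or if an interval with $h\le1/(64\kappa)$ is rejected.

*Accepted intervals satisfy the invariant.* By (19), $\|I-S_\beta Z\|_{4h}\le1/2$. A Neumann series bounds both $\|S_\beta^{-1}\|_{4h}$ and $\|\tilde S^{-1}\|_{4h}$ by $10\sqrt n\,\kappa$. These inverses differ negligibly, so $Z$ approximates $S_\beta^{-1}$ as required.

On the real interval, $S_\beta$ is invertible, and it is positive definite at the center. It is therefore positive definite throughout. Equation (8) bounds $\Phi_\beta^{-1}$ by a polynomial in $n\kappa$ and the children's bounds. Since the depth is constant, the invariant follows. At the root, it is the claimed certificate.

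*There is no abort if $\Phi\succeq I/\kappa$.* The test at the center always passes. The matrix $S_\beta^{-1}$ is a submatrix of $\Phi_\beta^{-1}$. On a good interval, it therefore has $\|S_\beta^{-1}\|_{4h}\le4\sqrt n\,\kappa$ and a negligible tail in that norm. Hence (19) holds. Only bad intervals are rejected, and Lemma 11 applies.

*Cost.* We have $|\mathcal P_\beta|\le4\sum_{\gamma\text{ child}}|\mathcal P_\gamma|+O(|\beta|\log\kappa)$, so $|\mathcal P_\beta|=\tilde O(|\beta|)$. Compute each summand of (18) on its own partition $\mathcal P_\gamma$. Attach its pieces to the tree of dyadic intervals, and add them while re-expanding down that tree. Each piece costs $\tilde O(r^3)$ in the first recurrence and $\tilde O(r^2)$ in the second. The factorization therefore costs $\tilde O(nr^3)$.

*Part (a).* On each interval of $\mathcal P_\alpha$, use Fejér's first rule with $d$ Chebyshev points. It has explicit positive weights and is exact for polynomials of degree below $d$. All interval lengths are $\Omega(1/\kappa)$, so the points are $\Omega(1/(\kappa d^2))$ apart. The stated integrands are analytic and moderate on the radius-$4h$ discs, so the quadrature error is negligible.

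*Part (b).* For a constant matrix $Y$ with $\tilde O(r)$ columns, (8) gives

$$Y^*\Psi^{-1}v=\sum_{\gamma<\alpha}\hat Y_\gamma^*S_\gamma^{-1}\hat v_\gamma.$$

Precompute the $\hat Y_\gamma$ in $\tilde O(|\alpha|r^3)$ operations. Computing the $\hat v_\gamma$, forming the sum and evaluating it are linear in $v$, and cost $\tilde O(|\alpha|r^2)$. Apply this to the three coefficients that define the response. The transposition principle gives the adjoint. ∎

### B. Proof of Theorem 7

We use two inequalities from [22].

- For independent uniform signs $\xi_l$ and fixed $d_1\times d_2$ matrices $O_l$, let $s^2\ge\max(\|\sum O_lO_l^*\|,\|\sum O_l^*O_l\|)$. Then $\Pr(\|\sum\xi_lO_l\|\ge x)\le(d_1+d_2)e^{-x^2/(2s^2)}$.
- For independent centered Hermitian matrices $X_i$ of order $d_1$ with $\|X_i\|\le\rho$, let $v\ge\|\sum\mathbb EX_i^2\|$. Then $\Pr(\|\sum X_i\|\ge x)\le2d_1e^{-x^2/(2v+2\rho x/3)}$.

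*Step 1: a determinant bound.* For $|a|<1$, put $R_a=(I-aT)^{-1}$ and $T_a=(T-\bar aI)R_a$. Direct expansion gives

$$D_a:=I-T_a^*T_a=(1-|a|^2)R_a^*EE^*R_a,$$

$$J-T_aJT_a^*=(1-|a|^2)R_a(J-TJT^*)R_a^*.$$

The second matrix is positive semidefinite of rank at most $r$. Hence at most $r$ eigenvalues of $(I+T_aJT_a^*)^{-1}(I+J)$ differ from one, and each is at most $1+\kappa$. On the other hand,

$$\frac{\det(I+T_aJT_a^*)}{\det(I+J)}=\det(I-K^{1/2}D_aK^{1/2})\le e^{-\operatorname{tr}KD_a}.$$

With $\beta^2=r\log(1+\kappa)$, we conclude that

$$(1-|a|^2)\|E^*R_aK^{1/2}\|_F^2=\operatorname{tr}KD_a\le\beta^2.\tag{20}$$

*Step 2: from resolvents to arbitrary filters.* We have $x^*Kx=\min_y(y^*Jy+|x-y|^2)$. Replacing $x,y$ by $T^*x,T^*y$ increases neither term, so $TKT^*\preceq K$. Thus $U=(K^{1/2})^\dagger TK^{1/2}$ satisfies

$$K^{1/2}U=TK^{1/2},\qquad\|U\|\le1,\qquad U^t\to0.$$

Put $\Delta=(I-UU^*)^{1/2}$. For every matrix $Y$, telescoping and the Cauchy–Schwarz inequality give

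$$\|Y\|_F^2=\sum_{t\ge0}\|YU^t\Delta\|_F^2,\qquad\|Y(I-aU)^{-1}\Delta\|_F\le\frac{\|Y\|_F}{\sqrt{1-|a|^2}}.\tag{21}$$

Define

$$h(a)=E^*K^{1/2}(I-aU)^{-1}\Delta=\sum_{t\ge0}h_ta^t.$$

By (20) and (21), $\|h(0)\|_F\le\beta$ and $\|h'(a)\|_F\le\beta/(1-|a|^2)$. We also have $h'(a)=E^*TR_a^2K^{1/2}\Delta$, so $\|h'(a)\|_F\le4\sqrt n\,\kappa^2$ on the closed disc. Integrating the smaller bound along a radius gives

$$s:=\max\Big(1,\ \sup_{|z|=1}\|h(z)\|_F\Big)=O(\beta\Lambda).$$

For a scalar sequence $\varphi\in\ell^2$, the first identity in (21) and Parseval's identity now give

$$\Big\|\sum_t\varphi_tE^*T^tK^{1/2}\Big\|_F^2=\sum_{j\ge0}\Big\|\sum_t\varphi_th_{t+j}\Big\|_F^2\le\int|\varphi(\bar z)|^2\|h(z)\|_F^2\le s^2\|\varphi\|^2.\tag{22}$$

*Step 3: concentration.* Let $e_l$ be the columns of $E$, and define $O_lx=(e_l^*T^tK^{1/2}x)_{t\ge0}$. By the Cayley–Hamilton theorem, all $O_l$ map into one subspace of $\ell^2$ of dimension at most $n$. We have $\sum_lO_l^*O_l=K\preceq I$. Inequality (22) says that $\|\sum_lO_lO_l^*\|\le s^2=O(r\Lambda^3)$.

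For $Y_i=\sum_l\Xi_{li}O_l$, we have

$$K^{1/2}\tilde VK^{1/2}=\frac1q\sum_{i=1}^qY_i^*Y_i,\qquad\mathbb E\,Y_i^*Y_i=K.$$

Put $\rho=C_1s^2\Lambda$, and let $X_i=Y_i^*Y_i\,\mathbf 1\{\|Y_i\|^2\le\rho\}$. The first inequality from [22] gives

$$\Pr(X_i\ne Y_i^*Y_i)\le2ne^{-C_1\Lambda/2},\qquad\|\mathbb EX_i-K\|\le2n(\rho+2s^2)e^{-C_1\Lambda/2}.$$

Since $0\preceq X_i\preceq\rho I$ and $\mathbb EX_i^2\preceq\rho I$, the second inequality gives

$$\Pr\Big(\Big\|\frac1q\sum_i(X_i-\mathbb EX_i)\Big\|\ge\frac1{40}\Big)\le2ne^{-\Omega(q/\rho)}.$$

Take $C_0$ to be a large fixed multiple of $C_1$, and then take $C_1$ large. The bias $\|\mathbb EX_i-K\|$ is at most $1/40$, and the failure probabilities sum to at most $\delta$. ∎

### C. Proof of Theorem 10

Pad the vectors so that $d$ is odd. Repeat one vector so that the lists are $x_1,\dots,x_m$ and $y_1,\dots,y_{m+1}$. Put $\ell=d+2$. Take orthonormal vectors $e_{a,c}$ and $f_{b,c}$, indexed by a list position and a *level* $0\le c\le\ell$. Let $\nu=(2m+1)(\ell+1)$ be their number.

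*Four partial involutions.* Define symmetric $0/1$ matrices $S_1,\dots,S_4$ by the rules below. A basis vector not covered by a rule for $S_k$ is annihilated by $S_k$.

- In both families, $S_1$ swaps levels $0,1$ and levels $\ell-1,\ell$, keeping the position.
- For $1\le j\le d$, put $k=3$ if $j$ is odd and $k=1$ otherwise. Between levels $j$ and $j+1$, $S_k$ swaps all $f$-vectors, and those $e$-vectors with $x_a(j)=0$. Likewise, $S_{k+1}$ swaps all $e$-vectors, and those $f$-vectors with $y_b(j)=0$.
- On levels $0$ and $\ell$ of both families, $S_3$ swaps positions $a,a+1$ for odd $a$, and $S_4$ does so for even $a$. Unpaired positions are fixed.
- In both families, $S_2$ swaps $(1,0)$ with $(1,\ell)$.

*The two matrices.* Write $e=e_{1,0}$ and $f=f_{1,0}$. Put $\tau=c_0\nu^{-4}$ and $\gamma=c_1\tau^2\nu^2$, where $c_1$ is a large rational constant and $c_0$ is then chosen rational and small. Define

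$$B_k=iS_k-(I-S_k^2),\qquad T=I-\tau(ef^T+fe^T).$$

Let $\Pi_j$ be the spectral projector of the $4\times4$ cyclic shift for the eigenvalue $i^j$, and put $\Omega=\sum_{j=0}^3j\Pi_j$. Its entries are Gaussian rationals, and $e^{i\pi\Omega/2}$ is the shift. Set

$$A_1=\operatorname{diag}(B_1,T^{-1}B_2T,B_3,B_4)-\gamma I,\qquad A_2=i\Omega\otimes I-\gamma I.$$

Both matrices are Hurwitz. We regard them as real matrices of order $8\nu$; a constant rescaling normalizes their norms.

The graph of each family is a subdivided ladder with one extra edge, and conjugation by $T$ affects only four vertices. Replacing each vertex by eight copies and then squaring the graph preserves bounded degree and bounded treewidth. Hence $\omega=O(1)$.

*Suppose that $x_a$ is orthogonal to $y_b$.* On each end level, $S_3S_4$ acts on the two families as cycles of the coprime lengths $m$ and $m+1$. A word of length $O(\nu^2)$ in the $S_k$ therefore moves $e+f$ successively to

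$$e_{a,0}+f_{b,0},\qquad e_{a,\ell}+f_{b,\ell},\qquad e_{1,\ell}+f_{1,\ell},\qquad e+f,$$

without annihilating either component. Orthogonality supplies a valid letter at every coordinate $j$.

On the range of $S_k^2$, we have $e^{\pi B_k/2}=iS_k$. Conjugation by $T$ multiplies the last move by $1/(1-\tau)$ and affects no other move. Use $e^{\pi A_2/2}$ to select among the four blocks. We obtain a product of the matrices $e^{\pi A_1/2}$ and $e^{\pi A_2/2}$ with an eigenvalue of modulus

$$e^{-O(\gamma\nu^2)}/(1-\tau)>1.$$

A common Lyapunov matrix would be positive definite and would make every such product a contraction. Hence none exists.

*Suppose that no pair is orthogonal.* Let $Z$ be the sum of $e_{a,c}f_{b,c}^T$ over all triples with $x_a(j)y_b(j)=0$ for $1\le j\le\min(c-1,d)$. This includes every pair on levels $0$ and $1$, and no pair on levels $\ell-1$ and $\ell$. Put

$$W=Z+Z^T,\qquad P=I-2\tau W.$$

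Set $W_k=W$ for $k\ne2$, and $W_2=W-ef^T-fe^T$. Then $T^{-1}PT^{-1}=I-2\tau W_2+O(\tau^2\nu)$.

The compression $S_k^2W_kS_k^2$ commutes with $S_k$. Indeed, $S_k$ maps distinct levels to distinct levels. A coordinate swap that moves both $e_{a,j}$ and $f_{b,j}$ has $x_a(j)y_b(j)=0$, so it preserves membership in $Z$. The first and third rules also preserve membership. The exception created by the fourth rule has been removed from $W_2$.

It follows that $B_k^*W_k+W_kB_k$ has norm $O(\nu)$ and has zero compression to the range of $S_k^2$. Completing the square gives

$$B_k^*(I-2\tau W_k)+(I-2\tau W_k)B_k=-2(I-S_k^2)-2\tau(B_k^*W_k+W_kB_k)\preceq O(\tau^2\nu^2)I.$$

The matrix $I_4\otimes P$ also commutes with $\Omega\otimes I$. For large $c_1$, it therefore satisfies both Lyapunov inequalities with margin $\gamma=n^{-O(1)}$, and its norm is at most $2$. ∎
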